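Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Reducing the bias of univariate kernel density estimators without adding modes: a construction and a sharp order barrier

Bias correction can turn a unimodal density into a multimodal curve, which undermines its use in scale space inference. We give an explicit positive estimator that has exactly the turning points of the Gaussian kernel estimator, for every sample and bandwidth. When $h\to0$ and $nh^5\to\infty$, it matches a fourth-order kernel estimator in mean integrated squared error on compact intervals where the density is smooth, positive and free of degenerate critical points. Over $\beta$-Hölder balls of compactly supported densities, its smoothing bias in $L_q$ has order $\min(\beta,3+1/q)$. For large balls, and bandwidths above the one that balances bias and width, no better order is possible for any target curve that preserves unimodality and admits intervals of common width $O\{(nh)^{-1/2}\}$ at all densities below a fixed bound. Over the same balls we also find the minimax uniform risk of estimators that, with fixed confidence and for every density, do not overstate the number of modes. It has the usual order for $\beta\le3$, and order $n^{-3/7}$ for every $\beta>3$.

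**Keywords:** Confidence interval; Higher-order bias estimators; Minimax rate; Mode tree; SiZer.

**AMS Subject Classification:** Primary 62G07; secondary 62G15, 62C20.

## 1. Introduction

Smoothing bias is the main obstacle to interval estimation of a density, and many estimators have been designed to reduce it. [19] compare the classical proposals; later non-negative ones are studied by [14] and [10]. Di Marzio and Taylor [7] find that small bias estimators improve coverage, and [2] develop the higher-order theory of bias corrected intervals. At the end of [7] it is suggested that small bias methods could be carried over to testing tools such as SiZer [3].

This suggestion meets a basic difficulty. SiZer makes confidence statements about a smoothed version of the density. They say something about the density itself, with no smoothness assumption, because Gaussian smoothing never creates modes. The same fact makes the number of modes monotone in the bandwidth, as needed for the test of [24] and the mode tree of [23]. Monotonicity already fails for common second-order kernels [16].

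With bias correction, even unimodality is lost. Take the uniform density on $[0,1]$ and let the bandwidth $h$ tend to zero. The population version of the geometric estimator of [7] tends to $\Phi(2)^2/\Phi(2^{1/2})\approx1.04$ at $2h$ and at $1-2h$, but to 1 at the midpoint. So it has a spurious valley. No symmetric higher-order kernel preserves unimodality either: trying ever wider uniform densities shows that such a kernel would have to be non-negative.

We ask how far the bias can be reduced by arbitrary nonlinear methods that do not add modes. There are three answers, all univariate.

1. An explicit positive estimator has the same mode tree as the Gaussian one. For $h\to0$ and $nh^5\to\infty$, it behaves as a fourth-order estimator wherever the density is smooth, positive and has no degenerate critical point.
2. Over large $\beta$-Hölder balls of compactly supported densities, its $L_q$ bias has order $\min(\beta,3+1/q)$. No unimodality-preserving method with intervals of the same common width does better, once that bias dominates the width. For smooth densities the barrier in the uniform norm thus moves from two to exactly three.
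3. Over the same balls, the best uniform rate for estimators that do not overstate the number of modes stops improving beyond three derivatives, at $n^{-3/7}$.

We know of no earlier bias reduction that retains the mode tree, and of no earlier barrier of this kind for nonlinear density estimators. The closest analogues are in numerical analysis. The order barrier of [15] for linear monotone schemes is overcome by limiters [1], and [22] give a third-order grid scheme that does not increase the number of extrema. We borrow the idea of a limiter from that literature. In statistics, [8] shows that lower confidence bounds for the number of modes need no assumptions, and [5] and [9] develop procedures in this spirit. Covering a surrogate of the true curve is studied by [13]. Shoulders, which drive our lower bounds, are known to be hard cases for isotonic estimation [25] and mode testing [4].

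Section 2 defines the estimator, and Section 3 gives its errors and a bandwidth rule. Section 4 treats intervals and the order barrier, and Section 5 the minimax problem. Section 6 lists some limitations. Proofs are in the appendices. We first fix notation.

Let $P_n$ be the empirical measure of a random sample of size $n$ from a density $f$ on $\mathbb R$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $K_h:=h^{-1}K(\cdot/h)$ for any kernel $K$, and $R(K):=\int K^2$. The Gaussian kernel estimator is
$$\hat f(\cdot\,;h):=P_n*\phi_h.$$

The *number of modes* $M(g)$ of a function $g$ is the supremum of those $k$ for which there are points $x_1<y_1<x_2<\dots<y_{k-1}<x_k$ with $g(y_j)<\min\{g(x_j),g(x_{j+1})\}$ for all $j$. We call $g$ *unimodal* if $M(g)=1$. The variation diminishing property of $\phi$ [20, 24] states that, for every bounded density $g$,
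$$M(g*\phi_h)\le M(g).\tag{1}$$

For $\beta>0$, let $m$ be the largest integer strictly below $\beta$. The class $\mathcal H(\beta,L)$ consists of the densities on $\mathbb R$ that vanish outside $[-1,1]$ and satisfy
$$\max_{0\le j\le m}\|f^{(j)}\|_\infty\le L,\qquad |f^{(m)}(x)-f^{(m)}(y)|\le L|x-y|^{\beta-m}.$$
Note that $\mathcal H(\beta,L)\subset\mathcal H(\beta',2L)$ if $\beta'<\beta$. Lower bounds require $L\ge L_0(\beta)$, a constant fixed in Lemma E. Throughout, $0<\alpha<1/2$. Unless stated otherwise, positive constants $c,C$ depend only on $\alpha,\beta,L$ and the index $q$ of the norm.

## 2. The estimator

Given a probability measure $\mu$ and $h>0$, put $u:=\mu*\phi_h$ and $v:=u'$. Let $I_x:=[x-3h,x+3h]$, and define the moving average
$$Ag(x):=\frac1{6h}\int_{I_x}g(t)\,dt.$$
We start from the generalized jackknife [17]
$$\frac{4u-Au}{3}=\mu*K_h,\qquad K(z):=\frac43\phi(z)-\frac{\Phi(z+3)-\Phi(z-3)}{18}.$$
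The kernel $K$ has order four, with fourth moment $-42/5$ and $R(K)\approx0.3734$. We write $\hat f_{\rm lin}(\cdot\,;h):=P_n*K_h$.

The slope $(4v-Av)/3$ can disagree in sign with $v$ only where $|Av|$ is large relative to $|v|$. So we truncate $Av$ at $\pm2|v|$, which removes the excess
$$e:=\operatorname{sgn}(Av)\,(|Av|-2|v|)_+.$$
Truncation alone would leave errors that accumulate on integration. We therefore put the excess at $y$ back over the window $I_y$, in proportion to $|v|$. The net change is
$$\Lambda(x):=\int_{-\infty}^x\left\{e-|v|\,A\!\left(\frac{e}{A|v|}\right)\right\}(t)\,dt.$$
The second term has the form of the multiplicative correction of [18], here applied to a slope. Its denominator is positive, because $v$ is analytic and not identically zero. Finally, define
$$S_h\mu:=\max\left\{\frac{4u-Au+\Lambda}{3},\ h^4u^5\right\},\qquad \hat f_C(\cdot\,;h):=S_hP_n.\tag{2}$$
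The floor $h^4u^5$ ensures positivity without erasing small modes. We write $S_hf$ when $\mu$ has density $f$.

**Theorem 2.1:** *For every probability measure $\mu$ and every $h>0$:*

*(i) $S_h\mu$ is positive, continuous and integrable. It is strictly increasing, or strictly decreasing, on every interval on which $u$ is. Hence the two functions have the same local maximum and minimum points.*

*(ii) $M(S_h\mu)$ is non-increasing in $h$, and $M(S_hf)\le M(f)$ for every bounded density $f$.*

*(iii) For two probability measures, with corresponding functions $u_i$ and $v_i$,*
$$|S_h\mu_1(x)-S_h\mu_2(x)|\le|u_1(x)-u_2(x)|+\frac32\int_{x-6h}^{x+6h}|v_1-v_2|.\tag{3}$$

**Proof:** See Appendix B. □

## 3. Errors and bandwidth selection

We split the error into the stochastic part $\hat f_C-S_hf$ and the *smoothing bias* $S_hf-f$.

**Theorem 3.1:** *(i) For every bounded density $f$ and all $n,h,x$,*
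$$\mathbb E\{\hat f_C(x;h)-S_hf(x)\}^2\le\frac{54\|f\|_\infty}{nh},\qquad \mathbb E\|\hat f_C-S_hf\|_2^2\le\frac{54}{nh}.$$
*If $f$ vanishes outside $[-1,1]$ and $h\le1$, then also $\mathbb E\|\hat f_C-S_hf\|_1\le C(nh)^{-1/2}$.*

*(ii) Let $\beta>0$, $1\le q\le\infty$ and*
$$s:=\min(\beta,\,3+1/q).\tag{4}$$
*Then $\|S_hf-f\|_q\le Ch^s$ for all $f\in\mathcal H(\beta,L)$ and $h\le1/6$.*

**Proof:** See Appendix C. □

The loss of order in (4) comes from points where $f'$ and $f''$ are both close to zero. Away from such points the limiter is asymptotically negligible.

**Theorem 3.2:** *Let $J$ be a compact interval, and assume that*

1. *$f$ is bounded, with four continuous derivatives on a neighbourhood of $J$;*
2. *$f>0$ and $|f'|+|f''|>0$ on $J$;*
3. *$h\to0$ and $nh^5\to\infty$.*

*Put $\varepsilon^2:=h^4+(nh^3)^{-1}$. Then*
$$\sup_{J}\mathbb E(\hat f_C-\hat f_{\rm lin})^2=O(\varepsilon^4),\qquad \int_J\mathbb E(\hat f_C-\hat f_{\rm lin})^2=O(h\varepsilon^4),\tag{5}$$
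*and*
$$\int_J\mathbb E(\hat f_C-f)^2=\frac{49h^8}{400}\int_J(f^{(4)})^2+\frac{R(K)}{nh}\int_Jf+o\{h^8+(nh)^{-1}\}.\tag{6}$$

**Proof:** See Appendix D. □

### 3.1. A normal reference rule

Expression (6) is also the expansion for $\hat f_{\rm lin}$, which suggests using the same bandwidth. Minimizing its leading terms over the whole line for a normal density gives $h=0.839\,\hat\sigma n^{-1/9}$. The minimal asymptotic MISE of $\hat f_{\rm lin}$ is within 0.1% of that of the additive twicing estimator in [7].

### 3.2. Normalization

Dividing $\hat f_C$ by its integral leaves the turning points unchanged and at most doubles the $L_1$ error. Take $\beta\le4$ and $h\asymp n^{-1/(2\beta+1)}$. By Theorem 3.1, the normalized estimator is a density with the Gaussian mode tree, and its $L_1$ risk over $\mathcal H(\beta,L)$ has the usual optimal order $n^{-\beta/(2\beta+1)}$.

## 4. Confidence Interval Estimation

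Assume the conditions of Theorem 3.2 and $nh^9\to0$. Then $nh\varepsilon^4\to0$, so (5) transfers the central limit theorem for $\hat f_{\rm lin}$ to $\hat f_C$. The interval
$$\hat f_C(x;h)\pm z_{\alpha/2}\{R(K)\hat f_C(x;h)/(nh)\}^{1/2}$$
therefore covers $f(x)$ with limiting probability $1-\alpha$ at every $x\in J$, including modes. Moreover, by Theorem 2.1, a confidence statement about the sign of $(f*\phi_h)'(x)$ is also one about the direction of $S_hf$ at $x$. So the ordinary SiZer map applies, unchanged, to the small bias curves $S_hf$.

We now compare this with all other methods. A *faithful system of half-width $\omega$* consists of a target Borel function $Tf$ for each density $f\le L$, and of statistics $\hat T(x)$, such that

- $Tf$ is unimodal whenever $f$ is;
- $\mathbb P_f\{|\hat T(x)-Tf(x)|\le\omega\}\ge1-\alpha$ for every $x$ and every density $f\le L$.

The target may depend on $n$. We assume no linearity, continuity, locality or equivariance. For example, any estimator with variance at most $\alpha\omega^2$ gives such a system, provided that its mean is unimodal for unimodal $f$. Define
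$$b_q(n,\omega):=\inf\ \sup_{f\in\mathcal H(\beta,L)}\|Tf-f\|_q,$$
where the infimum is over faithful systems of half-width $\omega$.

**Theorem 4.1:** *Let $\beta>0$, $L\ge L_0(\beta)$ and $1\le q\le\infty$, and let $s$ be given by (4). There are positive constants $c,C,C_1,h_0$ such that*
$$ch^s\le b_q\big(n,(nh)^{-1/2}\big)\le Ch^s\qquad\text{whenever}\quad C_1n^{-1/(2s+1)}\le h\le h_0.$$
*The upper bound is attained by (2), with bandwidth proportional to $h$. Consequently, as $n\to\infty$,*
$$\inf_{\omega>0}\{\omega+b_q(n,\omega)\}\asymp n^{-s/(2s+1)}.$$

**Proof:** See Appendix F. □

The lower bound asks only that unimodality be preserved. Keeping the entire Gaussian mode tree costs nothing further in order. Table 1 shows the case of four derivatives. Its middle row stays the same for every $\beta\ge4$.

Table 1. Best order of half-width plus maximal bias over $\mathcal H(4,L)$.

| Target | $q=1$ | $q=2$ | $q=\infty$ |
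|---|---|---|---|
| Gaussian kernel | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| Best faithful system, attained by (2) | $n^{-4/9}$ | $n^{-7/16}$ | $n^{-3/7}$ |
| Fourth-order kernel (not faithful) | $n^{-4/9}$ | $n^{-4/9}$ | $n^{-4/9}$ |

## 5. Estimators that do not overstate the number of modes

The same barrier appears in a problem with no target curve or prescribed width. Call an estimator $\tilde f$ *honest* if
$$\mathbb P_f\{M(\tilde f)>M(f)\}\le\alpha\qquad\text{for every density } f.$$
The number of modes it displays is then a lower confidence bound in the sense of [8].

**Theorem 5.1:** *Let $\beta>0$ and $L\ge L_0(\beta)$. As $n\to\infty$,*
$$\inf_{\tilde f\ {\rm honest}}\ \sup_{f\in\mathcal H(\beta,L)}\mathbb E_f\|\tilde f-f\|_\infty\ \asymp\ \rho_n:=\begin{cases}(\log n/n)^{\beta/(2\beta+1)},&\beta\le3,\\ n^{-3/7},&\beta>3.\end{cases}$$
*The rate is attained by an estimator that is itself a density; it uses $\beta$ and $L$.*

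**Proof:** See Appendix G. □

Thus honesty leaves the rate unchanged up to three derivatives, and costs a power of $n$ beyond. The reason is that a very smooth density can have a dip of width $n^{-1/7}$ and depth $n^{-3/7}$. A higher-order kernel reproduces this dip by relying on smoothness. But the data cannot exclude the unimodal density obtained by levelling it.

The upper bound prunes a pilot estimate by height, as in persistence methods [11], and tests what remains on fresh data, as in [12]. No logarithm appears for $\beta>3$, because a smooth density has few features that are hard to certify.

## 6. Concluding Remarks

Small bias estimation can be combined with scale space inference, and Theorem 4.1 gives the exact worst-case order. Since $\hat f_C$ keeps the Gaussian turning points, it corrects the heights of peaks and valleys but not their locations.

Theorem 2.1 holds for any data-driven bandwidth, whereas the risk and coverage results assume a deterministic one. Theorem 4.1 concerns pointwise intervals with a common width. For finite $q$ it leaves open what can be gained by widening them only near shoulders. We have not studied small-sample performance by simulation, nor regression or multivariate data.

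## Appendix A. Lemma A

*We have $|e|\le A|v|$ and $|e|\le(|Av-v|-|v|)_+$. Let $\Theta_y$ be the distribution function with density proportional to $|v|$ on $I_y$. Then*
$$\Lambda(x)=\int_{I_x}e(y)\{\mathbf 1(y\le x)-\Theta_y(x)\}\,dy.\tag{7}$$
*In particular, $|\Lambda(x)|\le\int_{I_x}|e|$ and $\|\Lambda\|_q\le6h\|e\|_q$.*

**Proof:** The bounds on $e$ follow from the triangle inequality, and the first shows that $e$ is integrable. Next,
$$|v(t)|\,A(e/A|v|)(t)=\int e(y)\Theta_y'(t)\,dy.$$
Fubini's theorem gives (7) with the integral over $\mathbb R$. The expression in braces vanishes for $y\notin I_x$ and is bounded by 1 in absolute value. Young's inequality gives the last claim. □

## Appendix B. Proof of Theorem 2.1

Put $F:=(4u-Au+\Lambda)/3$ and $G:=h^4u^5$. Then
$$3F'=4v-(Av-e)-|v|\,A(e/A|v|).$$
Here $|Av-e|\le2|v|$, and the last term is at most $|v|$ in absolute value by Lemma A. Thus $1/3\le F'/v\le7/3$ wherever $v\ne0$. The zeros of $v$ are isolated, so $F$ is strictly monotone wherever $u$ is, in the same direction. The same holds for $G$, and therefore for $\max(F,G)$. Both functions are continuous and integrable, and $G>0$. This proves (i).

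Part (ii) follows from (i), (1) and the semigroup property of Gaussian convolution.

For (iii), write $\delta:=|v_1-v_2|$ and $V:=\int_{x-6h}^{x+6h}\delta$. Soft thresholding is 1-Lipschitz in its argument and in its threshold, so
$$|e_1-e_2|\le A\delta+2\delta.$$
Fix $y\in I_x$ and split $I_y$ at $x$. The integrand in (7) is $\pm e_i(y)B_i/N_i$, with sign depending only on $x$ and $y$. Here $B_i$ and $B_i'$ are the integrals of $|v_i|$ over the two pieces, and $N_i:=B_i+B_i'$. We have
$$\left|\frac{B_1}{N_1}-\frac{B_2}{N_2}\right|=\frac{|B_1(B_2'-B_1')+B_1'(B_1-B_2)|}{N_1N_2}\le\frac{6h\,A\delta(y)}{N_2}.$$
Also $|e_2(y)|\le N_2/(6h)$. So the two integrands differ by at most $|e_1-e_2|(y)+A\delta(y)\le2\delta(y)+2A\delta(y)$. Integrating over $I_x$ gives $|\Lambda_1(x)-\Lambda_2(x)|\le4V$.

For smooth $g$ we have $|g-Ag|(x)\le\frac12\int_{I_x}|g'|$. Since $F=u+(u-Au)/3+\Lambda/3$,
$$|F_1-F_2|(x)\le|u_1-u_2|(x)+(1/6+4/3)V.$$
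Finally, $hu_i\le(2\pi)^{-1/2}$ implies $|G_1-G_2|\le|u_1-u_2|$. Taking maxima gives (3). □

## Appendix C. Proof of Theorem 3.1

(i) Let $\hat u,\hat v$ correspond to $P_n$, and $u,v$ to $f$. These estimators are unbiased, with
$$\operatorname{VAR}[\hat u(t)]\le\frac{\|f\|_\infty R(\phi)}{nh},\qquad\operatorname{VAR}[\hat v(t)]\le\frac{\|f\|_\infty R(\phi')}{nh^3}.$$
The integrated variances obey the same bounds without the factor $\|f\|_\infty$. The first two claims follow from (3) and Minkowski's inequality, since $\{R(\phi)^{1/2}+18R(\phi')^{1/2}\}^2<54$.

For the third claim, (3) bounds the $L_1$ norm by $\|\hat u-u\|_1+18h\|\hat v-v\|_1$. The Cauchy–Schwarz inequality with weight $1+t^2$ gives
$$\mathbb E\|\hat u-u\|_1\le\left\{\frac\pi n\int(1+t^2)(\phi_h^2*f)(t)\,dt\right\}^{1/2}\le C(nh)^{-1/2}.$$
The term $h\,\mathbb E\|\hat v-v\|_1$ is treated in the same way.

(ii) By inclusion of the Hölder classes we may assume $\beta=s\le4$. Since $f\ge0$,
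$$|S_hf-f|\le|K_h*f-f|+|\Lambda|/3+h^4u^5.$$
The last term has norm $O(h^4)$.

Compact support gives $\|f^{(m)}(\cdot+t)-f^{(m)}\|_q\le4L|t|^{\beta-m}$. Taylor's formula and Minkowski's inequality therefore give
$$\left\|\int f(\cdot-hz)\,\nu(dz)\right\|_q\le Ch^\beta\int|z|^\beta\,|\nu|(dz)\tag{8}$$
for any finite signed measure $\nu$ whose moments of orders $0,\dots,m$ vanish. In particular, $\|K_h*f-f\|_q\le Ch^\beta$. By Lemma A, it remains to prove
$$\|e\|_q\le Ch^{\beta-1}.\tag{9}$$

*The case $\beta\le3$.* Let $U$ be the uniform density on $[-3,3]$, and put $Q:=(\phi*U-\phi)'$. Then $Av-v=h^{-1}Q_h*f$, and the moments of $Q$ of orders 0, 1 and 2 vanish. Since $|e|\le|Av-v|$, (8) gives (9).

*The case $\beta=3+\gamma$, with $0<\gamma\le1/q$.* Now $v''=f'''*\phi_h$ is bounded by $L$ and is $\gamma$-Hölder with constant $L$. By Taylor's formula,
$$|Av-v|(y)\le\tfrac32h^2\sup_{I_y}|v''|.\tag{10}$$
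We divide the line into three sets.

For $|y|>2$ we have $|e(y)|\le\sup_{I_y}|v|\le|\phi_h'(|y|-3/2)|$. The $L_q$ norm over this set is $O(h^k)$ for every $k$.

For $|y|\le2$ with $|v''(y)|\le2L(6h)^\gamma$, (10) gives $|e(y)|\le Ch^{2+\gamma}$, as required.

Let $\Omega$ be the rest of $[-2,2]$. For $y\in\Omega$ put
$$r(y):=\{|v''(y)|/(2L)\}^{1/\gamma}\in(6h,1].$$
By the Vitali covering lemma there are points $y_j\in\Omega$, with $r_j:=r(y_j)$, such that the intervals of radius $r_j/10$ around them are disjoint and the intervals $E_j:=[y_j-r_j/2,y_j+r_j/2]$ cover $\Omega$. Disjointness gives $\sum_jr_j\le C$.

Put $\lambda_j:=|v''(y_j)|=2Lr_j^\gamma$. On $[y_j-r_j,y_j+r_j]$ we have $\lambda_j/2\le|v''|\le3\lambda_j/2$, and this interval contains $I_y$ for every $y\in E_j$. By (10) and Lemma A,
$$|e|\le\tfrac94\lambda_jh^2\,\mathbf 1\big(|v|\le\tfrac94\lambda_jh^2\big)\qquad\text{on }E_j.$$
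On $E_j$ the function $v$ is convex or concave, with $|v''|\ge\lambda_j/2$. Hence $\{y\in E_j:|v(y)|\le t\}$ has measure at most $C(t/\lambda_j)^{1/2}$, which here is $Ch$. It follows that
$$\int_\Omega|e|^q\le Ch^{2q}\sum_jr_j^{\gamma q}h\le Ch^{2q+\gamma q}\sum_jr_j,$$
where we used $h<r_j$ and $\gamma q\le1$. This proves (9). □

## Appendix D. Proof of Theorem 3.2

Here constants may depend on $f$ and $J$. Write $[Y]_p:=(\mathbb E|Y|^p)^{1/p}$, and use hats for quantities built from $P_n$. Choose a compact interval $J'$, containing $J$ in its interior, that also satisfies assumptions 1 and 2. Put
$$\xi:=|A\hat v-f'|+2|\hat v-f'|,\qquad\zeta:=|\hat u-f|+|\hat f_{\rm lin}-f|.$$
On $J'$, all four linear estimators have bias $O(h^2)$. By Rosenthal's inequality their centred parts have $[\,\cdot\,]_6$ norm $O\{(nh^3)^{-1/2}\}$. Thus $[\xi]_6+[\zeta]_6\le C\varepsilon$ uniformly on $J'$.

By the definition of the excess,
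$$|\hat e|\le(\xi-|f'|)_+\le\min(\xi,\ \xi^3/f'^2),$$
and so $[\hat e]_2\le C\min(\varepsilon,\varepsilon^3/f'^2)$. The zeros of $f'$ in $J'$ are simple and finite in number. Therefore $\int_{J'}[\hat e(y)]_2\,dy\le C\varepsilon^2$. Lemma A and Minkowski's inequality now give, for small $h$,
$$\sup_J[\hat\Lambda]_2\le C\varepsilon^2,\qquad\int_J[\hat\Lambda]_2\le Ch\varepsilon^2,\qquad\int_J[\hat\Lambda]_2^2\le Ch\varepsilon^4.$$

Since $h^4\hat u^5\le\hat u/2$,
$$|\hat f_C-\hat f_{\rm lin}|\le|\hat\Lambda|/3+(\hat u/2-\hat f_{\rm lin})_+.$$
The last term is at most $(\zeta-f/2)_+\le4\zeta^3/f^2$. Its mean square is $O(\varepsilon^6)$, which is $O(h\varepsilon^4)$ because $\varepsilon^2=o(h^2)$. This proves (5).

Finally, $h\varepsilon^4=o\{h^8+(nh)^{-1}\}$. So (6) follows from the triangle inequality and the standard expansion for $\hat f_{\rm lin}$, whose leading bias is $-7h^4f^{(4)}/20$. □

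## Appendix E. Lemma E

*There are positive constants $a,\kappa,\ell_0$ and densities $f_\ell,g_\ell$, for $0\le\ell\le\ell_0$, with the following properties.*

*(i) For each $\beta$ there is $L_0(\beta)$ such that every $f_\ell$ lies in $\mathcal H(\beta,L_0/2)$ and every $g_\ell$ is bounded by $L_0$.*

*(ii) $g_\ell$ is unimodal, and $\|f_\ell-g_\ell\|_2\le C\ell^{7/2}$. The two densities agree outside $[-1/4,1/4]$ and are at least $3a/4$ on it.*

*(iii) For every unimodal function $\psi$, the set $\{|\psi-f_\ell|\ge\kappa\ell^3\}$ has measure at least $\ell/2$.*

*(iv) There is $c_0=c_0(\alpha)>0$ with the following property. Suppose two densities $f,g$ are at least $a/2$ wherever they differ, and $n^{1/2}\|f-g\|_2\le c_0$. Then every event with $\mathbb P_g$-probability at least $1-\alpha$ has $\mathbb P_f$-probability at least $1/2$.*

**Proof:** Choose a $C^\infty$ density $f_0$, vanishing outside $[-1,1]$, that is non-decreasing up to $1/2$ and non-increasing afterwards. Choose it to equal $a+\kappa x^3$ on $[-1/4,1/4]$, with $0<\kappa\le a$. Let $\chi$ be smooth and even, equal to 1 on $[-1/8,1/8]$ and to 0 outside $[-1/4,1/4]$. Put
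$$f_\ell(x):=f_0(x)-3\kappa\ell^2x\chi(x).$$
Let $g_\ell$ equal $a$ for $|x|\le3^{1/2}\ell$, and equal $f_\ell$ elsewhere. Both modifications are odd, so they preserve the integral.

For small $\ell$, we have $f_\ell'>0$ on $\ell<|x|\le1/4$, and
$$f_\ell(\ell z)=a+\kappa\ell^3(z^3-3z),\qquad|z|\le3.$$
This gives (i) and (ii).

For $0\le t\le1/2$, the cubic $z^3-3z$ is at least 1 at $z=-1+t$ and $z=2+t$, and at most $-1$ at $z=1+t$. If $|\psi-f_\ell|<\kappa\ell^3$ held at all three points $\ell z$, then $\psi$ would exceed $a$ at the outer two and fall below $a$ at the middle one. This contradicts unimodality. Integrating over $t$ gives (iii).

For (iv), the chi-square divergence between the two sample laws is at most $\exp(2c_0^2/a)-1$. For small $c_0$, their total variation distance is therefore at most $1/2-\alpha$. □

## Appendix F. Proof of Theorem 4.1

Put $\omega:=(nh)^{-1/2}$.

*Upper bound.* Take $h':=54Lh/\alpha$, with $h_0$ small enough that $h'\le1/6$. Let $Tf:=S_{h'}f$ and $\hat T:=\hat f_C(\cdot\,;h')$. By Theorem 2.1(ii), Theorem 3.1(i) and Markov's inequality, this is a faithful system of half-width $\omega$. Theorem 3.1(ii) bounds its bias.

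*A continuity property of all systems.* As in the bias–variance bounds of [6], precision limits how fast a target can change. Let $f,g\le L$ be densities that are at least $a/2$ wherever they differ.

If $n^{1/2}\|f-g\|_2\le c_0$, then by Lemma E(iv) the events $\{|\hat T(x)-Tf(x)|\le\omega\}$ and $\{|\hat T(x)-Tg(x)|\le\omega\}$ have $\mathbb P_f$-probabilities summing to more than 1. They intersect, so $|Tf(x)-Tg(x)|\le2\omega$. In general, divide the segment from $f$ to $g$ into $\lceil n^{1/2}\|f-g\|_2/c_0\rceil$ equal steps. This gives
$$\sup_x|Tf(x)-Tg(x)|\le2\omega+Ch^{-1/2}\|f-g\|_2.\tag{11}$$

Below we take $\ell:=\theta h$. We first choose $\theta$ small, and then $C_1$ large, noting that $\omega\le C_1^{-s-1/2}h^s$.

*Lower bound when $s=3+1/q$.* By (11) and Lemma E(ii),
$$\sup_x|Tf_\ell(x)-Tg_\ell(x)|\le2\omega+C\theta^{1/2}\ell^3\le\kappa\ell^3/2.$$
The function $Tg_\ell$ is unimodal. By Lemma E(iii), $|Tf_\ell-f_\ell|\ge\kappa\ell^3/2$ on a set of measure at least $\ell/2$. Hence $\|Tf_\ell-f_\ell\|_q\ge ch^{3+1/q}$.

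*Lower bound when $s=\beta$.* We use the standard hypercube argument. Let $\eta\ne0$ be smooth, supported in $(0,1)$, and have integral zero. With $N:=\lfloor1/(4\ell)\rfloor$, put
$$f^\sigma(x):=f_0(x)+\ell^\beta\sum_{j=0}^{N-1}\sigma_j\,\eta(x/\ell-j),\qquad\sigma\in\{-1,1\}^N.$$
Scale $\eta$ down, independently of $\ell$, so that every $f^\sigma$ lies in $\mathcal H(\beta,L)$ and is at least $a/2$ on $[0,1/4]$.

If $\sigma$ and $\sigma'$ differ only in coordinate $j$, then (11) gives
$$\sup_x|Tf^\sigma(x)-Tf^{\sigma'}(x)|\le2\omega+C\theta^{1/2}\ell^\beta\le\ell^\beta\|\eta\|_1.$$
On the cell $[j\ell,(j+1)\ell]$, the two densities are at $L_1$ distance $2\ell^{\beta+1}\|\eta\|_1$. So their two $L_1$ biases on this cell sum to at least $\ell^{\beta+1}\|\eta\|_1$. Averaging over $\sigma$ and summing over $j$, we find $\sigma$ with $\int_0^{1/4}|Tf^\sigma-f^\sigma|\ge c\ell^\beta$. Hölder's inequality gives the bound in $L_q$.

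*The final claim.* Let $\omega_1\asymp n^{-s/(2s+1)}$ be the half-width at $h=C_1n^{-1/(2s+1)}$. We have shown that $b_q(n,\omega_1)\asymp\omega_1$. It remains to note that $b_q(n,\omega)\ge b_q(n,\omega_1)$ for $\omega\le\omega_1$. □

## Appendix G. Proof of Theorem 5.1

*Lower bounds.* The minimax uniform risk over a Hölder ball, among all estimators, is at least $c(\log n/n)^{\beta/(2\beta+1)}$ [21]. This settles the case $\beta\le3$.

For $\beta>3$, take $\ell:=cn^{-1/7}$ with $c$ small. Under $g_\ell$, an honest estimator is unimodal with probability at least $1-\alpha$. By Lemma E(ii) and (iv), it is unimodal with probability at least $1/2$ under $f_\ell$. By Lemma E(iii), its risk at $f_\ell$ is at least $\kappa\ell^3/2$.

We prove the upper bound in five steps.

*Step 1: a pilot and its pruning.* Put $\epsilon_n:=(\log n/n)^{\beta/(2\beta+1)}$. From half of the sample, compute a kernel estimator with a compactly supported Lipschitz kernel of order greater than $\beta$ and bandwidth $\epsilon_n^{1/\beta}$. Let $p$ be the closest element, in uniform norm, of a finite $\epsilon_n$-net contained in $\mathcal H(\beta,L)$. The usual application of Bernstein's inequality on a fine grid gives a constant $C_2$ with
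$$\sup_{f\in\mathcal H(\beta,L)}\mathbb P_f(\|p-f\|_\infty>C_2\epsilon_n)\le1/n.\tag{12}$$

For $0<\Delta\le1/2$, consider sequences $-1=t_0<\dots<t_{2k}=1$ such that
$$D_j:=(-1)^{j-1}\{p(t_j)-p(t_{j-1})\}\ge\Delta,\qquad j=1,\dots,2k.$$
They exist because $p(\pm1)=0$ and $\max p\ge1/2$. Choose one with maximal $k$ and, subject to that, maximal $\sum_jD_j$. Uniform continuity and compactness allow this choice.

Each interior $t_j$ is then an extremum of $p$ on $[t_{j-1},t_{j+1}]$, and $t_0,t_{2k}$ are global minima. So on each *stretch* $[t_{j-1},t_j]$, the function $p$ lies between its two end values. Within a stretch it cannot move by $\Delta$ or more in the opposite direction, since two further points could then be inserted.

Replace $p$ by its running maximum from the left on rising stretches, and from the right on falling ones. The result has $k$ modes and lies between $p$ and $p+\Delta$. Normalizing it gives a density $p_\Delta$ with
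$$M(p_\Delta)=k,\qquad\|p_\Delta-p\|_\infty\le(1+2L)\Delta.$$

*Step 2: the estimator.* At the two ends of stretch $j$, take subintervals of the largest common length $\ell_j$ on which $p$ stays within $D_j/4$ of the corresponding end value. They are disjoint. Call the higher one $J_j^+$ and the lower one $J_j^-$, and let $N_j^\pm$ be their counts in the second half of the sample. Reject the hypothesis
$$H_j:\ \int_{J_j^+}f\le\int_{J_j^-}f$$
if $N_j^+-N_j^->\{2(N_j^++N_j^-)\log(1/\alpha)\}^{1/2}$. By Hoeffding's inequality, conditionally on $p$ and the total count, this test has level $\alpha$ for every density.

Say that $\Delta$ *passes* if all its $2k$ hypotheses are rejected. Consider those thresholds $\Delta_i:=2^iC_3\rho_n$, $i\ge0$, that are at most $1/2$, where $C_3$ is a large constant. Examine them in decreasing order, stopping at the first that does not pass. Let $\tilde f:=p_{\Delta_i}$ for the last threshold that passed. If none passed, let $\tilde f$ be uniform on $[-1,1]$.

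*Step 3: honesty.* Let $f$ be any density, and condition on $p$. If $H_j$ is false, then $f(x^+)>f(x^-)$ for some interior points $x^\pm$ of $J_j^\pm$. So if all $2k$ hypotheses at a threshold are false, $f$ shows $k$ rises and $k$ falls in alternating order, and $M(f)\ge k$.

Let $i^*$ be the largest index with $M(p_{\Delta_{i^*}})>M(f)$; if there is none, there is nothing to prove. Some hypothesis at this threshold is true. The event $M(\tilde f)>M(f)$ requires its rejection, which has probability at most $\alpha$.

*Step 4: the intervals are not too short.* Put $b:=\min(\beta,3)$, and let $m'\le2$ be the largest integer strictly below $b$. Let $\lambda_j\le L$ be the $(b-m')$-Hölder constant of $p^{(m')}$ on stretch $j$. We claim that
$$\ell_j\ge cl_j,\qquad\text{where } l_j:=(D_j/\lambda_j)^{1/b}.\tag{13}$$

If $m'\ge1$, then $p'$ vanishes at both ends of the stretch. If $m'=2$, then $p''$ also vanishes somewhere between them. Integrating from these zeros, or using the Hölder condition directly if $m'=0$, gives $D_j\le\lambda_j(t_j-t_{j-1})^b$. So the stretch has length at least $l_j$.

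For $0\le t\le l_j$, write $p(t_{j-1}+t)-p(t_{j-1})$ as its Taylor polynomial $P(t)$ of degree $m'$ plus a remainder bounded by $D_j(t/l_j)^b$. Then $P(0)=0$ and $|P|\le2D_j$ on $[0,l_j]$. Markov's inequality for polynomials gives $|P'|\le16D_j/l_j$ there. Hence
$$|p(t_{j-1}+t)-p(t_{j-1})|\le D_j\{16t/l_j+(t/l_j)^b\}.$$
The same argument applies at the other end, and (13) follows.

*Step 5: the risk.* Let $f\in\mathcal H(\beta,L)$, and condition on a pilot with $\|p-f\|_\infty\le C_2\epsilon_n$. For large $C_3$ and $n$, this distance is at most $\Delta_0/8$. At every threshold we then have
$$\int_{J_j^+}f-\int_{J_j^-}f\ge\ell_jD_j/4,\qquad\int_{J_j^+\cup J_j^-}f\le2L\ell_j.$$
Let $n'$ be the size of the second half. Since $D_j\le L$, Bernstein's inequality shows that
$$N_j^+-N_j^-\ge n'\ell_jD_j/8\quad\text{and}\quad N_j^++N_j^-\le4Ln'\ell_j$$
hold with probability at least $1-2\exp(-cn\ell_jD_j^2)$. These two inequalities imply rejection once $n\ell_jD_j^2$ exceeds a constant. Enlarging $C$ to cover smaller values and using (13), we see that $\Delta_i$ fails to pass with probability at most
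$$\pi_i:=C\sum_j\exp\big(-cn\Delta_i^{2+1/b}\lambda_j^{-1/b}\big).$$

If $\beta\le3$, there are at most $2(L/\Delta_i)^{1/\beta}\le Cn$ stretches. So $\pi_i\le Cn\exp(-cC_3^24^i\log n)\le C\exp(-4^i)$ for large $C_3$.

If $\beta>3$, then $\lambda_j$ is the maximum of $|p'''|$ on stretch $j$. Put $\gamma:=\min(\beta-3,1)$. Given $0<\lambda\le L$, divide $[-1,1]$ into at most $C\lambda^{-1/\gamma}$ cells of length at most $(\lambda/L)^{1/\gamma}$. If $|p'''|>\lambda$ somewhere in a cell, then $p'''$ has no zero in it. By Rolle's theorem, $p'$ has at most two zeros there, so the cell meets at most three stretches. Thus at most $C\lambda^{-1/\gamma}$ stretches have $\lambda_j>\lambda$. Grouping the $\lambda_j$ dyadically and using $n\rho_n^{7/3}=1$ gives
$$\pi_i\le C\sum_{r\ge0}2^{r/\gamma}\exp\big(-c\,2^{7i/3}2^{r/3}\big)\le C\exp(-c4^i).$$

If every threshold passes, then $\|\tilde f-f\|_\infty\le C\Delta_0$. If the procedure stops at $\Delta_i$, the error is at most $C\Delta_i$. This includes a stop at the largest threshold, which exceeds $1/4$. In all cases the error is bounded by a constant. Together with (12), this gives
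$$\mathbb E_f\|\tilde f-f\|_\infty\le C\Delta_0+C\sum_{i\ge0}2^i\Delta_0\exp(-c4^i)+C/n\le C\rho_n.\qquad\square$$
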